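# Contrastive Divergence with Increasingly Accurate Gibbs Sampling: Convergence of the Learned Distribution and an Iterated-Logarithm Expansion of the Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ma and Wang showed that the log-likelihood converges under Contrastive Divergence when the Gibbs chain is run to an accuracy proportional to the learning rate. Since the weights may tend to infinity, this leaves open whether the learned model converges. We prove that it does, with probability 1, under the same accuracy condition and for learning rates $\gamma_t=ct^{-\alpha}$ with $1/2<\alpha\le1$. The result holds for every Restricted Boltzmann Machine with finitely many states, every data set and every starting point. The weights satisfy $w_t=v_1\log\Gamma_t+v_2\log\log\Gamma_t+\dots+w_\infty+o(1)$, where $\Gamma_t$ is the sum of the learning rates and the $v_i$ are finitely many orthogonal vectors. These results follow from a theorem on the gradient method with bounded errors of polynomially small bias, for smooth objectives that are tame in exponential coordinates. Neither convexity nor boundedness of the iterates is assumed. Gibbs chains of fixed length are not covered.

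## 1. Introduction

Restricted Boltzmann Machines (RBMs) are usually trained by Hinton's Contrastive Divergence (CD) algorithm [1], which estimates the log-likelihood gradient with a Gibbs chain started at the data. Yuille [2] obtained convergence conditions from stochastic approximation. Sutskever and Tieleman [3] showed that the one-step update is not a gradient. Fischer and Igel [4] bounded the bias of the $k$-step update. Jiang et al. [5] and Glaser et al. [6] proved consistency in exponential families with a compact parameter set.

Ma and Wang [7] treated CD as a gradient method with errors [8]. They proved that the log-likelihood converges if $\sum\gamma_t=\infty$, $\sum\gamma_t^2<\infty$, and the sampling error is $O(\gamma_t)$. Their discussion of the learned model concerns limit points of the weights. Often there are none, for instance when one pixel is off in every training image. Moreover, many models share the same likelihood, so convergence of the likelihood does not settle convergence of the model.

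The general theory does not settle it either. For Łojasiewicz objectives and steps $t^{-\alpha}$, stochastic gradient iterates converge when $\alpha>3/4$ by Tadić [9] and when $\alpha>2/3$ by Dereich and Kassing [10], but only on the event that they stay bounded. For divergent iterates, Soudry et al. [11] found an expansion in iterated logarithms, with a bounded remainder, for exact gradient descent on linear classifiers. Kurdyka, Mostowski and Parusiński [12] proved Thom's gradient conjecture. Recent work establishes directional convergence at infinity [13] and non-oscillation [14, 15]. These results concern exact gradient trajectories, whereas CD uses noisy and biased gradients.

In this paper, we determine the asymptotic behavior of CD under the accuracy condition of [7]. We treat $\gamma_t=ct^{-\alpha}$ for all $1/2<\alpha\le1$, which is every power law that [7] allows. Write $\Gamma_t=\sum_{i<t}\gamma_i$, and let $\log_i$ be the $i$-fold logarithm. We prove that, with probability 1,

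$$w_t=\sum_{i=1}^r v_i\log_i\Gamma_t+w_\infty+o(1),\tag{1}$$

where $r\ge0$ and the $v_i$ are nonzero and pairwise orthogonal. The number $r$ and the vectors may be random. It follows that the learned distribution converges and that its limit solves the likelihood equations. Every term in (1) is needed here, since a limiting direction of $w_t$ does not determine a limiting distribution.

The proof removes one logarithm at a time. The potential that remains after each removal is modeled on the control function of [12]. The main difficulty is that for $\alpha\le2/3$ the usual descent inequality loses too much to the noise. We replace it by a sharper energy inequality, proved by testing the path against Hölder vector fields. This use of vector fields is inspired by Lipschitz stratifications [16] and by stratified analyses of subgradient methods [17, 18]. We integrate the fields by Young's method [19] and construct them with the selection theorem of Fefferman and Shvartsman [20].

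Section 2 recalls the CD algorithm. Section 3 proves the expansion for the gradient method with errors and applies it to CD. Section 4 specializes to binary RBMs and gives an example. Section 5 concludes.

## 2. Contrastive Divergence Learning Algorithm

Let the visible state $x$ and the hidden state $h$ range over finite sets, and let

$$p(x,h;w)=\frac{e^{w\cdot\Phi(x,h)}}{Z(w)},\qquad w\in\mathbb R^d,\tag{2}$$

where $\Phi$ is any map into $\mathbb R^d$. Every RBM whose units take finitely many values has this form. Let $q$ be the data distribution and put $\bar\Phi(x;w)=\sum_hp(h\mid x;w)\Phi(x,h)$. The objective and its gradient are

$$f(w)=-\sum_xq(x)\log p(x;w),\qquad -\nabla f(w)=\sum_x\big(q(x)-p(x;w)\big)\bar\Phi(x;w).\tag{3}$$

At update $t$, CD draws $x^{(0)}$ from $q$, runs $k_t$ Gibbs steps with parameter $w_t$, and sets

$$w_{t+1}=w_t+\gamma_t\big(\bar\Phi(x^{(0)};w_t)-\bar\Phi(x^{(k_t)};w_t)\big).\tag{4}$$

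The learning rates $\gamma_t\ge0$ are deterministic. The number $k_t$ may depend on the history $\mathcal F_t$. If $p_t$ is the conditional law of $x^{(k_t)}$ given $\mathcal F_t$, the sampling error is

$$\operatorname{err}_t=\sum_x|p_t(x)-p(x;w_t)|.\tag{5}$$

The accuracy condition of [7] is $\operatorname{err}_t\le C\gamma_t$.

## 3. Asymptotics of the CD Algorithm

We first construct the test fields and prove an energy inequality. We then prove the expansion for the gradient method with errors and apply it to CD. The letter $C$ denotes constants that may change from line to line.

### 3.1. Tame Functions and Test Fields

*Definable* means definable in the real field with all restricted analytic functions and all real powers. This structure is o-minimal and polynomially bounded [21]. We use three standard facts.

**(D1)** [22] Definability is preserved by first-order operations, and definable choice holds. Every definable set is a finite disjoint union of $C^1$ cells. A cell of $\mathbb R^{N+1}$ is either the graph of a $C^1$ function over a cell of $\mathbb R^N$ or an open band over such a cell. In a definable family, the number of connected components is bounded. So is the number of pieces needed to make a function of one variable $C^1$ and monotone.

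**(D2)** [21] A positive definable function on a ray is asymptotic to $cx^\lambda$ for some $c>0$ and $\lambda\in\mathbb R$.

**(D3)** [23] Fix a nonprincipal ultrafilter on $\mathbb N$, and let "for most $n$" refer to it. If the sets $A_n$ belong to one definable family, then $\{P:P\in A_n\text{ for most }n\}$ is definable.

Write $e^w=(e^{w_1},\dots,e^{w_N})$. A set is *tame* if its image under $w\mapsto e^w$ is definable. A function $G$ is *tame* if $e^{G(w)}$ is a definable function of $e^w$. Linear functions are tame, as are linear combinations and maxima of tame functions. The function $f$ in (3) is tame.

If $G$ is tame and $C^1$, then $\nabla G$ is definable in $e^w$. If $G$ is tame and bounded, then $G$ itself is definable in $e^w$, so $\log|G|$ is tame where $G\ne0$. A tame function $\psi$ on a ray satisfies

$$\psi(s)=\lambda s+c+o(1),\qquad \psi'(s)\to\lambda.\tag{6}$$

The first statement is (D2). The second follows because $\psi'$ is eventually monotone.

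Fix $\beta\in(0,1/2]$ and put $\theta=1/(1+\beta)$. Let $G$ be $C^1$ on an open subset of $\mathbb R^N$, let $W$ be a subset of its domain, and let $a\in\mathbb R^{N+1}$. Define $\rho_G(a;W)$ as the infimum of the numbers $\mu\ge0$ for which some field $V:W\to\mathbb R^N$ satisfies

$$\big\|(V(w),V(w)\cdot\nabla G(w))-a\big\|\le\mu,\qquad \|V(w)-V(\bar w)\|\le\mu\min(1,\|w-\bar w\|)^\theta\tag{7}$$

for all $w,\bar w\in W$. This is a seminorm in $a$ and is at most $\|a\|$. It is small when $a$ is nearly tangent to the graph of $G$ over $W$, in a Hölder sense.

Let $\rho_G^*(a;W)$ be the supremum of $\rho_G(a;F)$ over subsets $F\subset W$ with at most $K=2^{N+1}$ points. We use the following theorem [20]. Assign a nonempty compact convex subset of $\mathbb R^N$ to each point of a metric space. If every set of at most $K$ points admits a $\mu$-Lipschitz selection, then the whole space admits a $C_N\mu$-Lipschitz selection. Applied to (7), it gives

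$$\rho_G^*\le\rho_G\le C_N\,\rho_G^*.\tag{8}$$

The advantage of $\rho_G^*$ is that its definition is first order.

**Lemma 1.** *Let $G$ be tame and $C^1$, and let $a_1,\dots,a_k\in\mathbb R^{N+1}$. There is $\eta>0$ with the following property. If $s_k\ge1/\eta$ and $s_{i+1}\le\eta s_i$ for $i<k$, then the set*

$$W=\Big\{w:\ \Big\|(w,G(w))-\sum_is_ia_i\Big\|_\infty\le\eta s_k\Big\}$$

*satisfies $\rho_G(a_i;W)\le e^{-\eta s_i}$ for every $i$.*

*Proof.* By (8), after decreasing $\eta$ it suffices to bound $\rho_G(a_i;F)$ for $K$-tuples $F=(w^1,\dots,w^K)$ in $W$. We use induction on $k$. For small $\eta$, the set $W$ lies in the corresponding set for $a_1,\dots,a_{k-1}$. So the bounds for $i<k$ hold with some $\eta_0$.

Consider the tame set of all $(s_1,\dots,s_k,F)$ that satisfy the hypotheses with $\eta_0$ and have $\rho_G(a_k;F)>0$. On it define the tame function

$$R=\max_l\Big\|(w^l,G(w^l))-\sum_is_ia_i\Big\|_\infty+|\log\rho_G(a_k;F)|.$$

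If the bound for $i=k$ fails for every $\eta$, there is a sequence in this set with $s_k\to\infty$ and $R=o(s_k)$. The infimum of $R$ subject to $s_k=s$ is a tame function of $s$ on a ray. Its slope in (6) is zero, so it is bounded for large $s$. Definable choice now gives a tame curve in the set, parametrized by $s=s_k$, on which $R$ is bounded.

Put $V(w^l)=dw^l/ds$. By (6), the derivatives $s_i'$ are bounded and

$$\big(V(w^l),V(w^l)\cdot\nabla G(w^l)\big)=\sum_is_i'a_i+o(1).$$

Each coordinate $\psi$ of $w^l-w^m$ is bounded and tame. If its limit is nonzero, then $\psi'\to0$. If it tends to zero without vanishing identically, then (6) applied to $\log|\psi|$ gives $\psi'=O(|\psi|)=o(|\psi|^\theta)$. Hence $\rho_G(\sum_i s_i'a_i;F)\to0$.

Since $s_k'=1$ and $\rho_G(a_i;F)\to0$ for $i<k$, we get $\rho_G(a_k;F)\to0$. This contradicts the boundedness of $R$. □

**Lemma 2.** *Let $G_n$ belong to one definable family of $C^1$ functions on open subsets of $\mathbb R^N$. For $P\in\mathbb R^{N+1}$ put*

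$$W_n(P,r)=\{w:\|(w,G_n(w))-P\|<r\}.$$

*Let $\mathcal T(P)$ be the set of $a$ such that, for every $\varepsilon>0$, some $r>0$ gives $\rho^*_{G_n}(a;W_n(P,r))\le\varepsilon$ for most $n$. Then $\mathbb R^{N+1}$ has a finite partition into $C^1$ cells $S$ such that $T_PS\subset\mathcal T(P)$ for all $P\in S$.*

*Proof.* Each $\mathcal T(P)$ is a linear subspace, and the relation $a\in\mathcal T(P)$ is definable by (D3). We first show that no definable $C^1$ curve satisfies $P'(\sigma)\notin\mathcal T(P(\sigma))$ throughout an interval.

Suppose that one does. An uncountable definable subset of $\mathbb R$ contains an interval, so one $\varepsilon$ witnesses the failure throughout a compact interval $I$. Fix $r<1/2$ and let

$$I_n=\{\sigma\in I:\rho^*_{G_n}(P'(\sigma);W_n(P(\sigma),r))>\varepsilon\}.$$

These sets have boundedly many components. They contain any given finite subset of $I$ for most $n$. So some $I_n$ has measure at least $|I|/2$.

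Choose witnessing tuples $w^1(\sigma),\dots,w^K(\sigma)$, definably in $\sigma$, $r$ and the parameter of the family. Let $\psi$ be a coordinate of $(w^l,G_n(w^l))-P(\sigma)$ or of $w^l-w^m$. Then $|\psi|\le2r$, and the number of its monotone $C^1$ pieces is bounded independently of $n$ and $r$. Thus

$$\int_{I_n}|\psi'|\le Cr,\qquad \int_{I_n\cap\{\psi\ne0\}}|\psi'|\,|\psi|^{-\theta}\le Cr^{1-\theta},$$

and $\psi'=0$ almost everywhere on $\{\psi=0\}$. Taking $V(w^l)=dw^l/d\sigma$ in (7) and integrating gives $\varepsilon|I|/2\le Cr^{1-\theta}$. This is false for small $r$.

Apply this to the coordinate curves of a cell $S$. The points where $T_PS\not\subset\mathcal T(P)$ then form a definable set of dimension less than $\dim S$. Partition this set and its complement in $S$ into cells. Those of dimension $\dim S$ have the required property. The others are handled by induction on dimension. □

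### 3.2. An Energy Inequality

For a path $z$ and an interval $J$, let $\Delta_Jz$ be the increment of $z$ over $J$. Divide $J$ into $2^k$ equal intervals $I$ and put

$$S_k(z)=\Big(\sum_I\|\Delta_Iz\|^2\Big)^{1/2},\qquad [z]_J=\sup_{k\ge0}2^{k\beta/2}S_k(z).$$

An $A$-Lipschitz path has $[z]_J\le A|J|$.

Suppose that a real function $E$ satisfies $\Delta_IE\le Q|I|^\beta$ for all $I\subset J$. Put $\omega(I)^2=|I|(2Q|I|^\beta-\Delta_IE)$. The increments of $E$ telescope, so the sum of $\omega(I)^2$ over the $2^k$ intervals is at most $2^{1-k\beta}\omega(J)^2$. Therefore

$$\|\Delta_Iz\|\le A\omega(I)\ \text{ for all }I\subset J\quad\Longrightarrow\quad[z]_J\le2A\omega(J).\tag{9}$$

**Lemma 3.** *Let $w$ be a Lipschitz path on $J$ in the domain of a $C^1$ function $G$. Let $m$ be continuous and let $D'=-m\nabla G(w)$. For $a=(z,a_0)$,*

$$\Big|z\cdot\Delta_JD+a_0\int_Jm\Big|\le\rho_G(a;w(J))\Big(\|\Delta_JD\|+\int_J|m|+C_\beta[w]_J^\theta[D]_J\Big).$$

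*Proof.* Let $V$ satisfy (7). Then $\int_JV(w)\cdot dD$ differs from $-a_0\int_Jm$ by at most $\mu\int_J|m|$.

Let $R_k$ be the left Riemann sum of this integral over $2^k$ equal intervals. We have $|R_0-z\cdot\Delta_JD|\le\mu\|\Delta_JD\|$. By Cauchy–Schwarz, $|R_k-R_{k-1}|\le S_k(V\circ w)S_k(D)$. Hölder's inequality and $1-\theta=\beta\theta$ give

$$S_k(V\circ w)\le\mu2^{k(1-\theta)/2}S_k(w)^\theta\le\mu[w]_J^\theta.$$

Since $S_k(D)\le2^{-k\beta/2}[D]_J$, summing over $k$ proves the lemma. □

The next lemma shows that the energy inequality of gradient flow survives a limit in which the gradients may be unbounded.

**Lemma 4.** *Let $G_n$ belong to one definable family of $C^1$ functions on open subsets of $\mathbb R^j\times\mathbb R^d$. Let $w_n=(u_n,y_n)$ be Lipschitz paths on $[0,1]$ in their domains. Put*

$$E_n=G_n(w_n),\qquad D_n'=-\nabla G_n(w_n),\qquad\omega_n(I)^2=|I|(2|I|^\beta-\Delta_IE_n).$$

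*Assume that for some $C$, some $\varepsilon_n\to0$ and all intervals $I$:*

1. *$w_n(0)=0$, $E_n(0)=0$, $E_n(1)\ge-1$ and $\Delta_IE_n\le|I|^\beta$;*
2. *$\|\Delta_Iu_n\|\le C|I|$ and $\|\Delta_Iy_n\|\le C\omega_n(I)$;*
3. *$\|\Delta_ID_n-(0,\Delta_Iy_n)\|\le\varepsilon_n\omega_n(I)$.*

*Then $\liminf_n\big(\|y_n(1)\|^2+E_n(1)\big)\le0$.*

*Proof.* We have $-2\le E_n\le1$ and $\|\Delta_Iw_n\|\le C|I|^{1/2}$. Let $w=(u,y)$, $E$ and $\omega$ be the pointwise limits along the ultrafilter, and put $b=y(1)$. Suppose that $\|b\|^2+E(1)>\varepsilon_0>0$, and let

$$\Psi(s)=E(s)+2b\cdot y(s)-(\|b\|^2+\varepsilon_0)s.$$

Then $\Psi(0)=0<\Psi(1)$ and $\Delta_I\Psi\le C|I|^\beta$. By this one-sided bound, $\Psi$ equals $c$ at the time $\inf\{s:\Psi(s)\ge c\}$ for each $c\in(0,\Psi(1))$. So $\Psi$ is strictly increasing on an uncountable set of times.

At uncountably many of these times, $(w,E)$ lies in a single cell $S$ of Lemma 2. Among them we can choose $s_0$ and a sequence $s_m\downarrow s_0$ with $s_m>s_0$. Put $J_m=[s_0,s_m]$ and $P=(w(s_0),E(s_0))$, and write $\Delta$ for increments over $J_m$.

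Since $\Delta\Psi>0$, we have $-\Delta E\le C|J_m|^{1/2}$. Hence

$$\omega(J_m)^2\le C|J_m|^{1+\beta},\qquad \omega(J_m)^{1+\theta}\le C|J_m|^{1+\beta/2}.$$

On $J_m$, the function $E_n$ lies between $E_n(s_m)-|J_m|^\beta$ and $E_n(s_0)+|J_m|^\beta$. So for any $r>0$ and all large $m$, we have $w_n(J_m)\subset W_n(P,r)$ for most $n$. By (9), $[w_n]_{J_m}$ and $[D_n]_{J_m}$ are at most $C\omega_n(J_m)$.

Apply Lemma 3 with (8) and Lemma 2, and take the limit in $n$. With $N_m=\|\Delta y\|+|J_m|$, every $(a_u,a_y,a_0)\in T_PS$ satisfies

$$a_y\cdot\Delta y+a_0|J_m|=o(N_m).\tag{10}$$

Along a subsequence, $(\Delta u,\Delta y,|J_m|)/N_m\to(\xi_u,\xi_y,\zeta)$, where $\|\xi_y\|+\zeta=1$. The vector $(\xi_u,\xi_y)$ is tangent to the base of $S$. So $(\xi_u,\xi_y,a_0)\in T_PS$ for some $a_0$, and (10) gives $\|\xi_y\|^2+a_0\zeta=0$ for every such $a_0$.

It follows that $\zeta>0$ and that $a_0$ is unique. Thus $S$ is a graph and not a band, and $\Delta E/N_m\to a_0=-\|\xi_y\|^2/\zeta$. Consequently

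$$\frac{\Delta\Psi}{N_m}\to-\frac{\|\xi_y-\zeta b\|^2}{\zeta}-\varepsilon_0\zeta<0.$$

This contradicts $\Delta\Psi>0$. □

### 3.3. Gradient Methods with Errors and the Expansion Theorem

We begin with a deterministic theorem in continuous time, in which $M$ is the accumulated error.

**Theorem 5.** *Let $f$ be tame, $C^1$ and bounded below on an open set $U\subset\mathbb R^d$. Let $w:[0,\infty)\to U$ be locally Lipschitz, and put $M(s)=w(s)+\int_0^s\nabla f(w)$. Suppose that, for some $\delta\in(0,1]$ and $\beta\in(0,1/2]$,*

$$\|\Delta_IM\|^2\le CT^{-2\delta}(|I|/T)^{1+\beta}\qquad\text{for all }T=2^n,\ n\ge0,\text{ and }I\subset[T,2T].\tag{11}$$

*Then there are $0\le r\le d$, nonzero pairwise orthogonal vectors $v_1,\dots,v_r$, a vector $w_\infty$ and a number $f_\infty$ such that*

$$w(s)=\sum_{i=1}^rv_i\log_is+w_\infty+o(1),\qquad s\big(f(w(s))-f_\infty\big)\to\|v_1\|^2.$$

*Here $v_1$ is read as $0$ if $r=0$.*

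*Proof.* All statements below concern large times. We proceed in stages, starting with the clock $\tau_0=s$ and the potential $H_0=f$.

At stage $j$ we have nonzero pairwise orthogonal vectors $v_1,\dots,v_j$, increasing $C^1$ clocks $\tau_1,\dots,\tau_j$, and tame $C^1$ functions $H_1,\dots,H_j$ on open sets containing the tail of the path. They have the following properties.

**(a)** For $1\le i\le j$, the function $H_{i-1}(w)$ converges and $\tau_i\sim\log\tau_{i-1}$.

**(b)** For $1\le i\le j$,

$$\frac{d\tau_i}{d\tau_{i-1}}=\frac1{\|v_i\|^2}\exp\frac{H_i(w)-v_i\cdot w}{\|v_i\|^2}.$$

This quantity is both $O(1/\tau_{i-1})$ and $\tau_{i-1}^{-1+o(1)}$.

**(c)** The path $Y=w-\sum_{i=1}^j\tau_iv_i$ satisfies $dY=-\nabla H_j(w)\,d\tau_j+dM$. If $j\ge1$, then $Y$ and $H_j(w)$ are $o(\tau_j)$.

These properties hold at stage 0. We show that either $Y$ converges or stage $j+1$ can be constructed.

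Write $\tau=\tau_j$ and $H=H_j$, and write $H$ also for its value along the path. From now on, times and lengths are measured in $\tau$. Put $D=-\int\nabla H(w)\,d\tau$, so that $\Delta Y=\Delta D+\Delta M$.

A *block* $B$ is an interval on which $\tau_0$ runs from some $T=2^n$ to $2T$. Let $\tau_B$ be its left end. For $I\subset B$ put

$$\chi(I)=\tau_B^{-2-\delta}|B|^{1-\beta}|I|^\beta.$$

If $j=0$, then $|B|=\tau_B=T$. If $j\ge1$, then (b) shows that $d\tau/d\tau_0=T^{-1+o(1)}$ and that $\tau_1,\dots,\tau_j$ vary by $O(1)$ on $B$. In that case $|B|$ and $\tau_B$ are $T^{o(1)}$. In both cases, (11) and $|B|\le\tau_B$ give

$$\|\Delta_IM\|^2\le|I|\chi(I),\qquad\sum_{B\cap[s,\infty)\ne\emptyset}\chi(B)\le Cs^{-1-\delta}.\tag{12}$$

Call a subinterval of a block *short* if $Y$ and $H$ oscillate by at most 1 on it. By (a) and (b), for $1\le i\le j$ the derivative $d\tau_i/d\tau$ is at most $\tau_i^2$ and varies by a bounded factor on short intervals. Hence $[\tau_i]_I\le C$ on short intervals.

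**Step 1: the energy inequality.** We claim that for every $\varepsilon\in(0,1/2]$ there is $Q\ge1$ such that

$$(1-\varepsilon)\frac{\|\Delta_IY\|^2}{|I|}+\Delta_IH\le Q\chi(I)\tag{13}$$

whenever $I$ lies in a late block and $H$ oscillates by at most 1 on $I$.

We first record what follows when (13) holds, with some $Q\ge1$, on all subintervals $I$ of an interval. Put $\omega(I)^2=|I|(2Q\chi(I)-\Delta_IH)$, which is at least $Q|I|\chi(I)$. By (9) and (12),

$$\|\Delta_IM\|\le Q^{-1/2}\omega(I),\qquad[Y]_I+[D]_I\le C\omega(I),\qquad|I|\le\tau_B^2\,\omega(I),\tag{14}$$

with $C$ independent of $Q$.

Suppose also that $j\ge1$, that $I$ is short and that $\omega(I)$ is bounded. Then $[w]_I\le C$. By (c), $(w,H)=\sum_i\tau_i(v_i,0)+o(\tau)$. Lemmas 1 and 3, with (14), therefore give

$$|v_i\cdot\Delta_ID|\le e^{-\eta\tau_i/2}\,\omega(I),\qquad1\le i\le j,\tag{15}$$

where $\tau_i$ is evaluated at the left end of $B$.

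Now let $Q_B$ be the supremum, over short $I\subset B$, of the left side of (13) divided by $\chi(I)$. It is finite because the path is Lipschitz on $B$. Suppose that $Q_B\to\infty$ along a sequence of blocks. In each, choose a short $J$ whose ratio is at least $Q_B/2$. Let $w^0$ be the value of $w$ at the left end of $J$, and put

$$\mathcal E=Q_B\chi(J)+\max(0,-\Delta_JH),\qquad\ell=\sqrt{\mathcal E|J|},$$

$$G_B(u,y)=\mathcal E^{-1}\Big(H\Big(w^0+\sum_iu_i(\Delta_J\tau_i)v_i+\ell y\Big)-H(w^0)\Big).$$

Restrict $G_B$ to the open set where the argument of $H$ lies within a large fixed distance of $w^0$ and $|H-H(w^0)|<2$. These functions belong to one definable family, with parameters $e^{w^0}$, $\Delta_J\tau_i$, $\ell$ and $\mathcal E$.

Rescale $J$ to $[0,1]$. Let $u_i$ and $y$ be the increments of $\tau_i/\Delta_J\tau_i$ and $Y/\ell$ from the left end, and let $E=G_B(u,y)$. The function $\omega_n$ of Lemma 4 is at least $\omega/\ell$, where $\omega$ is formed with $Q=Q_B$. So conditions 1 and 2 of that lemma hold.

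The integral of $-\nabla G_B$ along the rescaled path has $y$-increments $\Delta D/\ell$. By (14), these differ from $\Delta y$ by at most $Q_B^{-1/2}\omega/\ell$. Its $u_i$-increments are $(\Delta_J\tau_i)\,v_i\cdot\Delta D/\ell^2$. If $j\ge1$, the choice of $J$ gives $\ell^2\le2\|\Delta_JY\|^2+3|J|\le C$. Hence $\omega$ is bounded and (15) applies. Also

$$\Delta_J\tau_i/\ell\le C\tau_i^2|J|/\ell\le C\tau_i^4.$$

So the $u_i$-increments are uniformly $o(\omega/\ell)$, and condition 3 holds.

Pass to a subsequence on which $y(1)$, $E(1)$ and $Q_B\chi(J)/\mathcal E$ converge to $y^*$, $E^*$ and $c^*$. Lemma 4, the choice of $J$ and the definition of $\mathcal E$ give, respectively,

$$\|y^*\|^2+E^*\le0,\qquad(1-\varepsilon)\|y^*\|^2+E^*\ge c^*/2,\qquad c^*+\max(0,-E^*)=1.$$

Since $c^*\ge0$, the first two force $y^*=0$ and $c^*=E^*=0$. This contradicts the third, so (13) holds on short intervals.

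To remove the restriction on $Y$, cut $I$ each time $Y$ has moved a distance $1/2$ from the previous cut. Apply (13) with $\varepsilon/2$ to the pieces. Since $|B|\chi(B)\to0$, on every piece $I'$ but the last we have $Q\chi(I')\le(\varepsilon/2)\|\Delta_{I'}Y\|^2/|I'|$. Summing and using Cauchy–Schwarz proves the claim.

From now on, $\omega$ is formed with the constant $Q$ for $\varepsilon=1/2$.

**Step 2: $H$ converges.** We need a consequence of Lemma 1. Let $G$ be tame and $C^1$, and let $J_n\subset[s_n,2s_n]$ with $s_n\to\infty$. Let $P_n$ be the value of $(Y,G(w))$ at the left end of $J_n$. Assume that the last coordinate of $P_n$ tends to $\pm\infty$ and, if $j\ge1$, that $P_n=o(s_n)$. Then, along a subsequence, there is a vector $z$ such that

$$\rho_G((z,1);w(I))\to0.\tag{16}$$

The convergence is uniform over intervals $I\subset J_n$ that lie in a block and on which $(Y,G(w))$ stays within any fixed distance of $P_n$.

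To see this, take a limiting direction $a_1$ of $P_n$, project it out, and repeat until the remainder is bounded. Along a subsequence this gives

$$P_n=\sum_{l\le k}\sigma_{l,n}a_l+O(1),\qquad \sigma_{l+1,n}=o(\sigma_{l,n}),\qquad\sigma_{k,n}\to\infty.$$

Some $a_l$ has a nonzero last coordinate. Apply Lemma 1 to $(v_1,0),\dots,(v_j,0),a_1,\dots,a_k$ and normalize that $a_l$.

By (13), $H$ rises by at most $Q\chi(B)$ within a late block $B$. Indeed, a larger rise would contain one on which $H$ oscillates by at most 1. By (12), $H$ therefore has a limit in $[-\infty,\infty)$. The limit is finite if $j=0$.

Suppose that $j\ge1$ and $H\to-\infty$. Since $H=o(\tau)$, there are blocks $B_n$ tending to infinity with $-\Delta_{B_n}H\le o(|B_n|)$. On these blocks $H$ oscillates by $o(1)$ and $\omega(B_n)=o(|B_n|)$, so they are short. Lemma 3, with (14) and (16) for $G=H$, gives

$$|B_n|\le C\omega(B_n)+o(|B_n|)=o(|B_n|),$$

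which is impossible. So $H$ tends to a finite limit $H_\infty$.

Put $\varphi=H-H_\infty$. Summing (13) over blocks and using Cauchy–Schwarz, we get for large $s<s'$

$$(1-\varepsilon)\frac{\|Y(s')-Y(s)\|^2}{s'-s}\le\varphi(s)-\varphi(s')+C_\varepsilon s^{-1-\delta}.\tag{17}$$

In particular, $\varphi$ rises by at most $Cs^{-1-\delta}$ after time $s$, and $\varphi(s)\ge-Cs^{-1-\delta}$.

If $j\ge1$, all late blocks are now short. We have $\omega(B)\le|B|+2Q\chi(B)-\Delta_BH$, so the bounds (15) are summable over blocks. The path $M$ converges by (11). Hence

$$v_i\cdot Y\ \text{converges for }1\le i\le j.\tag{18}$$

**Step 3: $\varphi=O(1/\tau)$.** Let $g=-\log(H-H_\infty)$ on the open set $\{0<H-H_\infty<1\}$. This function is tame, and $D'=\varphi\nabla g(w)$ while $\varphi>0$.

Let $J\subset[s,2s]$ satisfy $0<\varphi\le A/|J|$ on $J$, where $A\ge1$. By (17), $Y$ oscillates by at most $C\sqrt A$ on $J$. By (12) and Cauchy–Schwarz,

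$$\sum_B\omega(J\cap B)\le C\sqrt A,\qquad\|\Delta_JM\|\le Cs^{-\delta/2}.$$

Suppose that $\rho_g((z,1);w(J\cap B))\le\mu$ for every block $B$. Summing Lemma 3 over the blocks, with $m=-\varphi$, gives

$$\Big|z\cdot\Delta_JY-\int_J\varphi\Big|\le C_A\,\mu+C\|z\|s^{-\delta/2}.\tag{19}$$

Next, if $\varphi(s)\ge s^{-1-\delta/2}$, there are $J\subset[s/2,s]$ and $\lambda\ge\varphi(s)$ such that

$$\lambda/2\le\varphi\le4\lambda\ \text{ on }J,\qquad\lambda|J|\ge s\varphi(s)/4.\tag{20}$$

Indeed, $\varphi$ rises by at most $\varphi(s)/2$ on $[s/2,s]$. Put $\sigma_0=s$. For $k\ge1$, let $\sigma_k$ be the first time in $[s/2,s]$ at which $\varphi\le2^k\varphi(s)$. One of the intervals $[\sigma_{k+1},\sigma_k]$, $k\ge0$, has length at least $2^{-k-2}s$. Take it as $J$, with $\lambda=2^k\varphi(s)$.

If $s\varphi(s)$ were unbounded above, (20) would give intervals $J_n$ with $\lambda_n|J_n|\to\infty$. At their left ends, $g\to\infty$ and $g=O(\log\tau)$. Choose $z$ by (16) with $G=g$. Then fix $A\ge1$ and shorten each $J_n$ to length $A/\lambda_n$, keeping its left end. Now (19) gives

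$$A/2\le C\|z\|\sqrt A+o(1),$$

which is false for large $A$. Hence $|\varphi|\le C/\tau$. By (17), $Y$ oscillates by $O(1)$ on each $[s,2s]$, so $Y/\log\tau$ is bounded.

**Step 4: $Y/\log\tau$ converges.** Let $v$ be a limit point of least norm. Take $\eta$ from Lemma 1 for $g$ and the vectors $(v_1,0),\dots,(v_j,0),(v,1)$. We claim that, uniformly over $s$ with $\|Y(s)-v\log s\|\le(\eta/2)\log s$,

$$v\cdot\big(Y(2s)-Y(s)\big)=\int_s^{2s}\varphi+o(1).\tag{21}$$

Fix $\varepsilon>0$ and cut $[s,2s]$ at the first time, if any, at which $\varphi\le\varepsilon/s$. Before the cut, $g=\log s+O_\varepsilon(1)$, so (19) applies with $\mu=s^{-\eta}$. After the cut, (17) gives $|\varphi|\le2\varepsilon/s$ and $\|\Delta Y\|\le C\sqrt\varepsilon$. As $\varepsilon$ is arbitrary, (21) follows.

Now let $J=[s_0,s_1]$ with $s_0\to\infty$, and put $L_i=\log s_i$. Apply (17) between the consecutive points $\sigma_m=s_0e^{m\varepsilon}$ of $J$, multiply by $\sigma_m$, and sum by parts. Since $\tau\varphi$ is bounded,

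$$\frac{1-\varepsilon}{e^\varepsilon-1}\sum_m\|Y(\sigma_{m+1})-Y(\sigma_m)\|^2\le\sum_m(\sigma_{m+1}-\sigma_m)\varphi(\sigma_{m+1})+O_\varepsilon(1)\le\int_J\varphi+O_\varepsilon(1).$$

There are at most $(L_1-L_0)/\varepsilon$ terms, and the leftover part of $J$ moves $Y$ by $O(1)$. Using Cauchy–Schwarz, and then letting $\varepsilon\to0$, we obtain

$$\|\Delta_JY\|^2\le(L_1-L_0)\int_J\varphi+o(L_1^2).\tag{22}$$

Suppose that $Y/\log\tau$ does not tend to $v$. Then for some $\varepsilon_0\in(0,\eta/2]$ there are such intervals $J$ on which $\|Y/\log\tau-v\|\le\varepsilon_0$ and

$$Y(s_0)/L_0\to v,\qquad Y(s_1)/L_1\to z,\qquad\|z-v\|=\varepsilon_0,\qquad L_0/L_1\to c\in[0,1].$$

Summing (21) gives $\int_J\varphi=v\cdot\Delta_JY+o(L_1)$. So (22) yields $\|z-cv\|^2\le(1-c)\,v\cdot(z-cv)$, that is,

$$(1-c)\,z\cdot(z-v)+c\|z-v\|^2\le0.$$

But $\|z\|\ge\|v\|$ implies $z\cdot(z-v)\ge\varepsilon_0^2/2$, so the left side is positive. Therefore $Y/\log\tau\to v$. By (18), $v$ is orthogonal to $v_1,\dots,v_j$.

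**Step 5: if $v=0$, then $Y$ converges.** Suppose that $\varphi(s)\ge s^{-1-\delta/2}$, and take $J$ and $\lambda$ from (20). Then $s^{-2}\le\lambda\le C/s$. On $J$ we have $Y=o(\log s)$ and $g=\log(1/\lambda)+O(1)$.

By Lemma 1, (19) applies with $z=0$, $\mu=\lambda^\eta$ and bounded $A$. It gives $s\varphi(s)\le4\lambda|J|\le Cs^{-\eta}$. Thus $|\varphi(s)|\le Cs^{-1-\nu}$ for all large $s$, where $\nu=\min(\eta,\delta/2)$. By (17), $Y$ oscillates by $O(s^{-\nu/2})$ on $[s,2s]$, so it converges.

**Step 6: if $v\ne0$, the next stage exists.** Summing (21) gives $\int^\tau\varphi\sim\|v\|^2\log\tau$.

Suppose that $\varphi(s)\le s^{-1-\varepsilon}$ for some $\varepsilon\in(0,\delta)$ and arbitrarily large $s$. Then (17) bounds the integral of $\varphi$ over $[s,s^{1+\varepsilon}]$ from above by a constant, a contradiction. So $\varphi$ is eventually positive and equals $\tau^{-1+o(1)}$. Define

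$$v_{j+1}=v,\qquad\tau_{j+1}=\|v\|^{-2}\int^\tau\varphi,\qquad H_{j+1}(w)=v\cdot w-\|v\|^2g(w).$$

Properties (a) and (b) follow directly. Since $\nabla H_{j+1}=v+\|v\|^2\nabla H/\varphi$, we have

$$d(Y-v\tau_{j+1})=-\nabla H_{j+1}(w)\,d\tau_{j+1}+dM.$$

Both $Y-v\tau_{j+1}$ and $H_{j+1}(w)=v\cdot Y-\|v\|^2g$ are $o(\log\tau)$. This proves (c).

**Step 7: conclusion.** By orthogonality, the construction stops at a stage $r\le d$, where $w-\sum_{i\le r}\tau_iv_i$ converges. Then $v_i\cdot w-\|v_i\|^2\tau_i$ and $H_i(w)$ converge for $1\le i\le r$.

By (b), $d\tau_{i-1}/d\tau_i\sim c_ie^{\tau_i}$ for some $c_i>0$. Integration gives $\tau_{i-1}\sim c_ie^{\tau_i}$. Hence $\tau_i-\log_i\tau_0$ converges, which proves the expansion.

If $r\ge1$, the same relations give $\tau_0\,d\tau_1/d\tau_0\to1$, that is, $\tau_0(f-f_\infty)\to\|v_1\|^2$. If $r=0$, Step 5 gives $\tau_0(f-f_\infty)\to0$. □

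**Theorem 6.** *Let $w_{t+1}=w_t+\gamma_t(-\nabla f(w_t)+e_t)$, where $e_t$ is $\mathcal F_{t+1}$-measurable. Assume the following, for some constants $C,\kappa>0$:*

1. *$f:\mathbb R^d\to\mathbb R$ is tame and bounded below, and $\nabla f$ is bounded and Lipschitz;*
2. *the $\gamma_t\ge0$ are deterministic, $\Gamma_t\to\infty$, and $\gamma_t\le C(1+\Gamma_t)^{-1-\kappa}$;*
3. *$\|e_t\|\le C$ and $\|\mathbb E[e_t\mid\mathcal F_t]\|\le C(1+\Gamma_t)^{-1-\kappa}$.*

*Then, with probability 1, (1) holds with $0\le r\le d$ and nonzero pairwise orthogonal $v_i$. Moreover, $f(w_t)$ has a finite limit $f_\infty$, and*

$$\nabla f(w_t)\to0,\qquad\Gamma_t\big(f(w_t)-f_\infty\big)\to\|v_1\|^2,\tag{23}$$

*with $v_1=0$ if $r=0$.*

*Proof.* We may assume $\kappa\le1$. Put $\delta=\kappa/4$ and $\beta=\kappa/16$. Interpolate linearly so that $w(\Gamma_t)=w_t$. For $\Gamma_t<s<\Gamma_{t+1}$,

$$M'(s)=\xi(s)+O\big((1+s)^{-1-\kappa}\big),\qquad\xi(s)=e_t-\mathbb E[e_t\mid\mathcal F_t].$$

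The integral of the second term satisfies (11).

Let $I$ be a dyadic subinterval of $[T,2T]$ of length $2^{-k}T$. Then $\int_I\xi$ is a sum of bounded martingale differences with deterministic weights. The squares of the weights sum to at most $CT^{-\kappa}2^{-k}$. If $2^k\le T^4$, Azuma's inequality gives

$$\Pr\Big(\Big\|\int_I\xi\Big\|^2>T^{-2\delta}2^{-k(1+\beta)}\Big)\le2d\exp(-T^{\kappa/4}/C).$$

There are at most $2T^4$ such intervals. By the Borel–Cantelli lemma, only finitely many of these events occur as $T$ runs through the powers of 2. If $2^k>T^4$, then

$$\Big\|\int_I\xi\Big\|^2\le CT^22^{-2k}\le CT^{-2\delta}2^{-k(1+\beta)}.$$

Up to a null set, every subinterval of $[T,2T]$ is a disjoint union of dyadic intervals, with at most two of each length. So (11) holds with probability 1, with a random constant, and Theorem 5 applies.

Finally, $w$ and $M$ oscillate by $o(1)$ on $[s,s+1]$. Hence $\int_s^{s+1}\nabla f(w)\to0$, and the Lipschitz condition gives $\nabla f(w(s))\to0$. □

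### 3.4. Convergence of the Learned Distribution

**Theorem 7.** *Consider any model (2), any data distribution and any starting point. Assume that, for some $C,\kappa>0$,*

1. *$\Gamma_t\to\infty$ and $\gamma_t\le C(1+\Gamma_t)^{-1-\kappa}$;*
2. *$\operatorname{err}_t\le C(1+\Gamma_t)^{-1-\kappa}$.*

*Then, with probability 1, the CD iterates (4) satisfy (1) and (23), and $p(x,h;w_t)$, $p(h\mid x;w_t)$ and $p(x\mid h;w_t)$ converge for all $x,h$. The limiting joint distribution is*

$$p_\infty(x,h)\ \propto\ e^{w_\infty\cdot\Phi(x,h)}\,\mathbf 1\{(x,h)\in\mathcal S\},$$

*where $\mathcal S$ is the set of states that maximize $(v_1\cdot\Phi,\dots,v_r\cdot\Phi)$ in lexicographic order.*

*Proof.* The function $f$ is tame and nonnegative, and its gradient is bounded by (3). Its Hessian is the covariance of $\Phi$ minus an average of conditional covariances, so it is bounded too. The error $e_t$ in (4) is bounded, and

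$$\|\mathbb E[e_t\mid\mathcal F_t]\|\le\max\|\Phi\|\cdot\operatorname{err}_t.$$

So Theorem 6 applies. With $\log_0\Gamma=\Gamma$, the expansion (1) gives

$$e^{w_t\cdot\Phi(x,h)}\sim e^{w_\infty\cdot\Phi(x,h)}\prod_{i=1}^r(\log_{i-1}\Gamma_t)^{v_i\cdot\Phi(x,h)}.$$

In a finite sum of such terms, those with lexicographically largest exponents dominate. Normalizing over all states gives $p_\infty$. Normalizing with $x$ or $h$ fixed gives the limits of the conditional distributions. □

### 3.5. The Learning Rate

**Corollary 8.** *The conclusions of Theorem 7 hold if, for $t\ge1$,*

1. *$\gamma_t=ct^{-\alpha}$ with $c>0$ and $1/2<\alpha\le1$;*
2. *$\operatorname{err}_t\le C\gamma_t$.*

*Proof.* If $\alpha<1$, then $\gamma_t=O(\Gamma_t^{-\alpha/(1-\alpha)})$, and $\alpha/(1-\alpha)>1$. If $\alpha=1$, then $\Gamma_t\sim c\log t$, so $\gamma_t=O(\Gamma_t^{-2})$. □

For the general method of Theorem 6, the range of exponents cannot be extended to $\alpha=1/2$. With $f=0$, $d=1$ and independent symmetric errors $\pm1$, the iterates then oscillate between $-\infty$ and $+\infty$.

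### 3.6. Consistency of CD

The following statement does not require the weights to have a limit point.

**Corollary 9.** *Under the assumptions of Theorem 7, the following hold with probability 1. The limit $p_\infty$ gives positive probability to every training example and satisfies the likelihood equations*

$$\sum_{x,h}q(x)\,p_\infty(h\mid x)\,\Phi(x,h)=\sum_{x,h}p_\infty(x,h)\,\Phi(x,h).$$

*Either $w_t$ converges to a stationary point of $f$, or $\|w_t\|\sim\|v_1\|\log\Gamma_t\to\infty$ and*

$$f(w_t)-f_\infty\sim\frac{\|w_t\|^2}{\Gamma_t(\log\Gamma_t)^2}.\tag{24}$$

*Proof.* The terms $-q(x)\log p(x;w_t)$ are nonnegative and their sum is bounded. So $p_\infty(x)>0$ whenever $q(x)>0$. The likelihood equations follow from (3) and $\nabla f(w_t)\to0$. The two alternatives are the cases $r=0$ and $r\ge1$ of (1) and (23). □

When the weights diverge, (24) gives the remaining gain in log-likelihood, asymptotically, without any partition function.

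## 4. Asymptotics of the CD Algorithm for RBMs

### 4.1. Conditions on the Gibbs Chain

Consider a binary RBM with $m$ visible and $n$ hidden units, so that

$$w\cdot\Phi(x,h)=\sum_{i,j}w_{ij}h_ix_j+\sum_jb_jx_j+\sum_ic_ih_i.$$

Let $A_t$ be the largest absolute value of the total input to a unit, over all units and states, at the parameter $w_t$. The bound of Fischer and Igel [4], also used in [7], gives $\operatorname{err}_t\le2(1-e^{-(m+n)A_t})^{k_t}$.

**Theorem 10.** *For a binary RBM, the conclusions of Theorem 7 and Corollary 9 hold if, for $t\ge1$,*

1. *$\gamma_t=ct^{-\alpha}$ with $c>0$ and $1/2<\alpha\le1$;*
2. *$k_t\ge1$ and $(1-e^{-(m+n)A_t})^{k_t}\le C\gamma_t$.*

*If, in addition, some visible unit has the same value in every training example, then $\|w_t\|\to\infty$ and (24) holds with probability 1.*

*Proof.* The first assertion follows from the bound on $\operatorname{err}_t$ and Corollary 8. If $x_j$ is constant in the data, its data mean is 0 or 1. Its model mean lies strictly between these values. So $\partial f/\partial b_j$ never vanishes, and $f$ has no stationary point. □

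### 4.2. An Example with Two Logarithms

Iterated logarithms already occur in the smallest RBM. Let $m=n=1$ and $w\cdot\Phi=axh+bx+ch$. Train on the single example $x=1$ from $w_0=0$, under the conditions of Theorem 10.

An update is nonzero only if the chain ends at $x=0$. With $\sigma$ the logistic function, it is then

$$\Delta b=\gamma_t,\qquad\Delta a=\sigma(a+c)\,\Delta b,\qquad(1+e^c)\,\Delta c=\sigma(a+c)(1-e^{-a})\,\Delta b.$$

All three parameters are nondecreasing, with $\Delta b/2\le\Delta a\le\Delta b$ and $\Delta c\le\Delta b$. Since $\|w_t\|\to\infty$, both $a_t$ and $b_t$ tend to infinity. The bound $0\le\Delta b-\Delta a\le e^{-b/2}\Delta b$ shows that $b_t-a_t$ converges. Summing the third relation gives $c_t+e^{c_t}\sim b_t$.

It follows that $f(w_t)\sim e^{-a_t-b_t}$, so $a_t+b_t-\log\Gamma_t$ converges by (23). Therefore, with probability 1,

$$(a_t,b_t,c_t)=\big(\tfrac12,\tfrac12,0\big)\log\Gamma_t+(0,0,1)\log\log\Gamma_t+w_\infty+o(1),\qquad f(w_t)\sim\frac1{2\Gamma_t}.$$

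The second term changes the learned model, since it forces $p(h=1\mid x=0;w_t)\to1$. The limiting direction of the weights does not reveal this.

## 5. Conclusions

We have shown that CD learns a limiting distribution with probability 1 on every finite model of the form (2). It suffices that $\gamma_t=ct^{-\alpha}$ with $1/2<\alpha\le1$ and that the sampling error be $O(\gamma_t)$. The weights are a finite orthogonal sum of iterated logarithms plus a convergent term, and the limiting distribution solves the likelihood equations. The expansion holds for every gradient method with errors that satisfies the assumptions of Theorem 6.

The results do not cover a fixed number of Gibbs steps. They also do not cover square-summable learning rates that violate condition 1 of Theorem 7. We do not claim that the limit is a local maximum of the likelihood.

## References

[1] G. E. Hinton, "Training products of experts by minimizing contrastive divergence," *Neural Computation*, vol. 14, pp. 1771–1800, 2002.

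[2] A. Yuille, "The convergence of contrastive divergences," in *Advances in Neural Information Processing Systems 17*, pp. 1593–1600, 2004.

[3] I. Sutskever and T. Tieleman, "On the convergence properties of contrastive divergence," in *Proceedings of AISTATS*, pp. 789–795, 2010.

[4] A. Fischer and C. Igel, "Bounding the bias of contrastive divergence learning," *Neural Computation*, vol. 23, pp. 664–673, 2011.

[5] B. Jiang, T.-Y. Wu, Y. Jin, and W. H. Wong, "Convergence of contrastive divergence algorithm in exponential family," *Annals of Statistics*, vol. 46, 2018.

[6] P. Glaser, K. H. Huang, and A. Gretton, "Near-optimality of contrastive divergence algorithms," in *Advances in Neural Information Processing Systems 37*, 2024.

[7] X. Ma and X. Wang, "Convergence analysis of contrastive divergence algorithm based on gradient method with errors," *Mathematical Problems in Engineering*, vol. 2015, Article ID 350102, 2015.

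[8] D. P. Bertsekas and J. N. Tsitsiklis, "Gradient convergence in gradient methods with errors," *SIAM Journal on Optimization*, vol. 10, pp. 627–642, 2000.

[9] V. B. Tadić, "Convergence and convergence rate of stochastic gradient search in the case of multiple and non-isolated extrema," *Stochastic Processes and their Applications*, vol. 125, 2015.

[10] S. Dereich and S. Kassing, "Convergence of stochastic gradient descent schemes for Łojasiewicz-landscapes," arXiv:2102.09385.

[11] D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar, and N. Srebro, "The implicit bias of gradient descent on separable data," *Journal of Machine Learning Research*, vol. 19, 2018.

[12] K. Kurdyka, T. Mostowski, and A. Parusiński, "Proof of the gradient conjecture of R. Thom," *Annals of Mathematics*, vol. 152, pp. 763–792, 2000.

[13] T. Do, A. Jentzen, and B. Kuckuck, "On the gradient conjecture at infinity: finite spherical length for gradient trajectories of definable potentials," arXiv:2610.29211, 2026.

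[14] Ding, "Non-oscillation of real analytic gradient trajectories," arXiv:2612.21513, 2026.

[15] "Non-oscillation of gradient trajectories for definable potentials," arXiv:2612.33902, 2026.

[16] A. Parusiński, "Lipschitz stratification of subanalytic sets," *Annales Scientifiques de l'École Normale Supérieure*, vol. 27, pp. 661–696, 1994.

[17] D. Davis, D. Drusvyatskiy, S. Kakade, and J. D. Lee, "Stochastic subgradient method converges on tame functions," *Foundations of Computational Mathematics*, vol. 20, pp. 119–154, 2020.

[18] L. Lai and M. Song, "On the diameter of subgradient sequences in o-minimal structures," preprint, 2025.

[19] L. C. Young, "An inequality of the Hölder type, connected with Stieltjes integration," *Acta Mathematica*, vol. 67, pp. 251–282, 1936.

[20] C. Fefferman and P. Shvartsman, "Sharp finiteness principles for Lipschitz selections," *Geometric and Functional Analysis*, vol. 28, pp. 1641–1705, 2018.

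[21] C. Miller, "Expansions of the real field with power functions," *Annals of Pure and Applied Logic*, vol. 68, pp. 79–94, 1994.

[22] L. van den Dries, *Tame Topology and O-minimal Structures*, Cambridge University Press, 1998.

[23] D. Marker and C. Steinhorn, "Definable types in o-minimal theories," *Journal of Symbolic Logic*, vol. 59, pp. 185–198, 1994.
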